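# Innermost Tree Automata Are Complete for Recognizable Non-Termination Proofs in Orthogonal Rewriting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two kinds of tree automata that disprove the termination of sole combinatory calculi. The language of a TDA is closed under all reduction steps, whereas a TDA-S, introduced by Nakano and Iwami, has a final sink state and is only required to be closed under innermost steps. For finite orthogonal rewriting systems we prove that a TDA-S exists whenever some non-empty recognizable set of ground terms contains a reduct of each of its members. The reduct may be obtained by contracting any one redex, or several redexes simultaneously. The same statement fails for TDAs: we construct a non-erasing combinator with 100 arguments that has a TDA-S but no TDA. The existing SAT encoding for TDA-Ss has no solution for this combinator with any number of states.

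## 1 Introduction

A combinator is given by a rule $Z x_1\dots x_n\to e$, where $e$ is an applicative combination of the variables. It is *non-erasing* if every $x_i$ occurs in $e$. The terms built from $Z$ alone form its *sole combinatory calculus*.

Tree automata have been effective in the study of these calculi. Waldmann [12] proved that the normalizing $\mathbf S$-terms form a recognizable set. Endrullis and Zantema [3] disproved termination by having a SAT solver find a non-empty recognizable set of reducible terms that is closed under reduction. They also considered *weakly closed* sets, in which each term needs only one reduct in the set. Nakano and Iwami [10] named automata of the first kind TDAs and introduced a variant, the TDA-S, based on innermost reduction and a final sink. They showed that every TDA for an orthogonal system yields a TDA-S, and they settled eight open combinators.

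This paper asks what the passage to innermost reduction gains and what it loses. For a non-erasing combinator, a term with one infinite reduction has no normal form at all [1], so the strategy does not affect which terms diverge. It may still affect which divergence a finite automaton can certify. We prove two results.

* **Nothing is lost.** For a finite orthogonal system, every non-empty, recognizable, weakly closed set of reducible ground terms is contained in the language of a TDA-S. This holds even if a step may contract many redexes simultaneously (Theorem 4).
* **Something is gained.** There is a non-erasing combinator with a TDA-S and no TDA (Theorem 8).

Nakano and Iwami suggested that a TDA-S might need fewer states than a TDA, but saw no such case in their experiments. Theorem 8 shows that even existence can differ. We also show that their SAT encoding can save at most one state over a TDA (Lemma 17).

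Earlier completeness results concern sets closed under all steps; see [3, Remark 28], Felgenhauer and Thiemann [4], and Genet [5]. Genet and Salmon [6] showed that innermost approximations can prove call-by-value divergence of programs that terminate under call-by-need. That difference between strategies does not arise for non-erasing combinators.

Theorem 4 is a finite-state counterpart of O'Donnell's theorem that weak innermost normalization implies termination for orthogonal systems [11]. Its proof adapts Girard's reducibility candidates [7]. Theorem 8 exploits the known difference between resolving a choice before and after an argument is copied [9]. Machines have been simulated by a single rewrite rule before [2]. Here the rule has no pattern matching on its arguments and no constants on its right-hand side.

## 2 Preliminaries

Signatures and term rewriting systems (TRSs) are finite, and no left-hand side is a variable. Terms are ground unless they are parts of rules. A *pattern* is a non-variable proper subterm of a left-hand side. A TRS is *orthogonal* if it is left-linear, no term is an instance of the left-hand sides of two rules, and no redex is an instance of a pattern. It is *non-erasing* if the two sides of each rule have the same variables. A step is *innermost*, written $\to^{\mathrm i}$, if all proper subterms of the contracted redex are normal forms.

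A *multistep* $\Rightarrow$ contracts a non-empty set of redexes simultaneously. Writing $\Rightarrow^=$ for its reflexive closure, it is generated by two clauses:

* $l\sigma\Rightarrow r\sigma'$ if $l\to r$ is a rule and $\sigma(x)\Rightarrow^=\sigma'(x)$ for all variables $x$ of $l$;
* $f(s_1,\dots,s_n)\Rightarrow f(s'_1,\dots,s'_n)$ if $s_i\Rightarrow^= s'_i$ for all $i$ and $s_i\Rightarrow s'_i$ for some $i$.

We call these *root* and *internal* multisteps. Every ordinary step is a multistep.

Tree automata $A=\langle Q,\Sigma,F,\Delta\rangle$ are non-deterministic and bottom-up, with transitions $f(q_1,\dots,q_n)\rightsquigarrow q$. We write $\mathcal L(A,q)$ for the terms that reach $q$, and $\mathcal L(A)$ for those that reach a final state. A state $q$ is a *sink* if every $f(q_1,\dots,q_n)$ containing $q$ has exactly one transition, which leads to $q$. A set is *recognizable* if an automaton accepts it, or equivalently, if it is a union of classes of a congruence of finite index.

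**Definition 1** ([3, 10]). A *termination-disproving automaton* (TDA) is an automaton $A$ such that (1-1) $\mathcal L(A)\neq\emptyset$, (1-2) $\mathcal L(A)$ contains no normal form, and (1-3) $t\in\mathcal L(A,q)$ and $t\to u$ imply $u\in\mathcal L(A,q)$.

**Definition 2** ([10]). A *TDA-S* is an automaton $A$ with a single final state $q_F$ such that (2-1) $q_F$ is a sink and $\mathcal L(A)\ne\emptyset$, (2-2) $\mathcal L(A)$ contains no normal form, and (2-3) $t\in\mathcal L(A,q)$ and $t\to^{\mathrm i}u$ imply $u\in\mathcal L(A,q)\cup\mathcal L(A)$.

The next notion extends the weakly closed sets of [3] to multisteps. Its name follows program analysis [8].

**Definition 3.** A *recurrence set* is a non-empty set $L$ of terms such that every $t\in L$ has a multistep $t\Rightarrow u$ with $u\in L$.

## 3 Completeness of automata with a final sink

The language of a TDA-S is a recognizable recurrence set, since every reducible term has an innermost redex. This section proves a converse.

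Let $L$ be a recognizable recurrence set. The instances of a linear term form a recognizable set. Hence, for a left-linear TRS, there is a congruence $\sim$ of finite index $\kappa$ such that $L$ and the set of instances of each pattern are unions of classes.

**Theorem 4.** *Let $R$ be an orthogonal TRS, and let $L$ and $\kappa$ be as above. Then $R$ has a TDA-S $A$ with at most $2^\kappa$ states and $L\subseteq\mathcal L(A)$. In particular, an orthogonal TRS has a TDA-S if and only if it has a recognizable recurrence set.*

Call a term *neutral* if it is an instance of no pattern. Neutrality depends only on the class of the term. A set $K$ is a *candidate* if it is a union of classes and contains every neutral term all of whose $\Rightarrow$-reducts are in $K$.

Let $\mathrm{cl}(X)$ be the least candidate containing $X$. It is obtained from the classes meeting $X$ by repeatedly adding the class of a neutral term whose reducts are all present. Thus every non-neutral member of $\mathrm{cl}(X)$ is equivalent to a member of $X$. We interpret terms by
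$$[f(t_1,\dots,t_n)]=\mathrm{cl}\bigl(f([t_1],\dots,[t_n])\bigr),$$
where $f$ is applied to sets elementwise. Clearly $t\in[t]$.

**Lemma 5.** *Let $p$ be a subterm of a left-hand side, and let $s_i\in[t_i]$ for all $i$. If $f(s_1,\dots,s_n)$ is an instance of $p$, then so is $f(t_1,\dots,t_n)$.*

*Proof.* We use induction on $p$, the variable case being trivial. Let $p=f(p_1,\dots,p_n)$. By linearity it suffices to show that each $t_i$ is an instance of $p_i$. Suppose that $p_i$ is not a variable, and write $t_i=f'(u_1,\dots,u_m)$. Since $s_i$ is not neutral, it is equivalent to a member of $f'([u_1],\dots,[u_m])$. That member is also an instance of $p_i$, so the induction hypothesis applies. ∎

The next lemma says that reduction inside the candidate of a normal form can be made to stop, provided that we may change representatives between steps.

**Lemma 6.** *For each normal form $v=f(v_1,\dots,v_n)$ there are a function $\rho_v:[v]\to\mathbb N$, constant on classes, and a set $S_v\subseteq[v]$ meeting every class of $[v]$, such that*

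* *(6-1) $s\in S_v$ and $s\Rightarrow s'$ imply $s'\in[v]$ and $\rho_v(s')<\rho_v(s)$, and*
* *(6-2) every non-neutral member of $S_v$ belongs to $f(S_{v_1},\dots,S_{v_n})$.*

*Consequently $[v]\cap L=\emptyset$.*

*Proof.* We use induction on $v$. Put $X=f([v_1],\dots,[v_n])$. In each class meeting $X$, choose $s=f(s_1,\dots,s_n)\in X$ minimizing $\sum_i\rho_{v_i}(s_i)$, and let $\rho_v$ take this minimum on the class. Replacing the $s_i$ by equivalent terms, we may assume $s_i\in S_{v_i}$. Put $s$ into $S_v$.

By Lemma 5, $s$ is not a redex, because $v$ is not. Every multistep from $s$ is therefore internal. By the induction hypothesis it leads to a member of $X$ with a smaller sum.

The other classes of $[v]$ are added one at a time, each because of a neutral term whose reducts lie in earlier classes. Put that term into $S_v$, and give its class a rank above all earlier ones. This establishes (6-1) and (6-2).

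If $[v]$ met $L$, take $s\in S_v\cap L$ of least rank. It has a reduct in $L$, whose class has smaller rank by (6-1). This is a contradiction. ∎

**Lemma 7.** *If $t\to^{\mathrm i}u$, then $[t]\subseteq[u]$.*

*Proof.* The interpretation is monotone, so we may assume $t=l\tau$ and $u=r\tau$ for a rule $l\to r$, where $t=f(v_1,\dots,v_n)$ and the $v_i$ are normal. Since $[u]$ is a candidate, it suffices to prove that
$$s=f(s_1,\dots,s_n)\in[u]\qquad\text{whenever } s_i\in[v_i]\text{ for all }i.$$
We use induction on $\sum_i\rho_{v_i}(s_i)$, and may again assume $s_i\in S_{v_i}$. The term $s$ is neutral, since otherwise Lemma 5 would make the redex $t$ an instance of a pattern. It remains to show that all reducts of $s$ are in $[u]$.

For internal multisteps this follows from (6-1) and the induction hypothesis. By Lemma 5 and orthogonality, a root multistep uses the rule $l\to r$, so it has the form $s=l\sigma\Rightarrow r\sigma'$. Descending through $l$ with (6-2), we obtain $p\sigma\in S_{p\tau}$ for every proper subterm $p$ of $l$. In particular $\sigma(x)\in S_{\tau(x)}$ for each variable $x$, and hence $\sigma'(x)\in[\tau(x)]$ by (6-1). Induction on $r$ gives $r\sigma'\in[r\tau]$. ∎

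*Proof of Theorem 4.* The states of $A$ are a final sink $q_F$ and the candidates disjoint from $L$. There are at most $2^{\kappa-1}+1\le2^\kappa$ of them. For non-final states $K_1,\dots,K_n,K$, put $K'=\mathrm{cl}(f(K_1,\dots,K_n))$ and take the transitions
$$f(K_1,\dots,K_n)\rightsquigarrow K\ \text{ if }K\subseteq K',\qquad f(K_1,\dots,K_n)\rightsquigarrow q_F\ \text{ if }K'\cap L\ne\emptyset .$$
Let $L^*$ be the set of terms having a subterm $s$ with $[s]\cap L\neq\emptyset$. For non-final $K$ we have:

* (4-1) $t\in\mathcal L(A,K)$ implies $K\subseteq[t]$;
* (4-2) $t\notin L^*$ and $K\subseteq[t]$ imply $t\in\mathcal L(A,K)$;
* (4-3) $t\in\mathcal L(A)$ if and only if $t\in L^*$.

These follow by simultaneous induction on $t=f(t_1,\dots,t_n)$. Monotonicity gives (4-1) and the 'only if' part of (4-3). For the rest, run each $t_i$ to $q_F$ if $t_i\in L^*$, and to $[t_i]$ otherwise.

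Since $L\subseteq L^*$, condition (2-1) holds. Lemma 6 gives (2-2).

For (2-3), let $t\to^{\mathrm i}u$. If $t\in\mathcal L(A,K)$, then $K\subseteq[t]\subseteq[u]$ by Lemma 7, so $u\in\mathcal L(A,K)\cup\mathcal L(A)$. If $t\in L^*$, take a subterm $s$ with $[s]\cap L\ne\emptyset$. It is reducible by Lemma 6, so it is not a proper subterm of the contracted redex. Thus $s$ either survives or makes an innermost step. In both cases $u\in L^*$, by Lemma 7. ∎

## 4 Separating the two kinds of automata by a combinator

**Theorem 8.** *There is a non-erasing combinator $Z$ with 100 arguments whose sole combinatory calculus has a TDA-S but no TDA. Indeed, every non-empty recognizable set of $Z$-terms closed under reduction contains a normal form.*

The intended infinite reduction proceeds in rounds. Each round runs a counter test on a word and produces a log with outcome 0 or 1. The log is passed to two scanners, and scanner $i$ starts the next round only if the outcome is $i$.

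Under innermost reduction both scanners receive the same log, so an automaton need not predict the outcome. Under unrestricted reduction the test can be copied before it is run. Pumping the two copies differently then makes both scanners stop. Most of the proof shows that no other $Z$-term, however ill-formed, can be certified by a TDA instead.

### 4.1 The combinator

Name three of the variables $g=x_1$, $x=x_2$ and $y=x_{50}$, and call the others $z_1,\dots,z_{97}$. We abbreviate
$$t^{+j}=t\,\underbrace{g\cdots g}_{j},\qquad k{:}t=(g\,g\,t)^{+(k-2)},\qquad\langle s,t\rangle=g\,g\,s\,t .$$
The colon associates to the right. The numbers $2,\dots,99$ are called *symbols*, and some have names:
$$\mathsf e=3,\ \ \mathsf a=4,\ \ \mathsf b=5,\ \ \mathsf o_0=6,\ \ \mathsf o_1=7,\ \ \mathsf p_0=8,\ \ \mathsf p_1=9,\ \ \mathsf n=10,\ \ \mathsf m=11,\ \ \mathsf h=47 .$$
The symbols $\mathsf e,\mathsf a,\mathsf b$ are *letters*. For $i\in\{0,1\}$ put
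$$f_0=20,\qquad f_1=30,\qquad c=\mathsf e{:}\mathsf o_0{:}g,\qquad c_i=\mathsf p_i{:}\mathsf b{:}\mathsf o_1{:}g .$$
The following table defines terms $T_k$.

| $k$ | $T_k$ | $k$ | $T_k$ |
|---|---|---|---|
| $2$ | $c_0$ | $\mathsf p_i$ | $x^{+f_i}$ |
| $\mathsf e,\ \mathsf b$ | $x$ | $f_i+\mathsf e$ | $\mathsf p_i{:}x$ |
| $\mathsf a$ | $\mathsf e{:}\mathsf e{:}x$ | $f_i+\mathsf a$ | $\mathsf p_i{:}\mathsf b{:}x$ |
| $\mathsf n$ | $\mathsf m{:}g$ | $f_i+\mathsf b$ | $\mathsf p_i{:}\mathsf a{:}x$ |
| $\mathsf m$ | $(x\,g\,g\,c)^{+50}$ | $f_i+\mathsf o_i$ | $\mathsf n{:}\mathsf h{:}\mathsf a{:}x$ |

The listed symbols, namely 2–5, 8–11, 23–26, 33–35 and 37, are *active*. Every other symbol $k$ is *halting* and has $T_k=g$. Let $T'_2=c_1$, and let $T'_k=g$ for $k\neq2$. Put
$$E=(y\,T_{49}T_{48}\cdots T_2)^{+50},\qquad E'=(y\,T'_{49}T'_{48}\cdots T'_2)^{+50},$$
$$G=\langle E',\langle z_1,\langle z_2,\dots\langle z_{96},z_{97}\rangle\dots\rangle\rangle\rangle .$$
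The combinator is
$$Z\,x_1\cdots x_{100}\ \to\ g\,g\,\langle E,\langle G,g\rangle\rangle .$$
Every variable occurs on the right, so $Z$ is non-erasing.

**Notation for ground terms.** The *left depth* of $Z\,t_1\cdots t_k$ is $k$. In ground terms we read the abbreviations with $g=Z$, and write $T_k[s]$ for $T_k$ with $g=Z$ and $x=s$.

More generally, $k{:}t$ will denote any term $Z\,Z\,t\,t_3\cdots t_k$ with $2\le k\le99$, subject to $t_{50}=Z$ if $k\ge50$. Such a term is a *cell* that *begins with* $k$ and has *tail* $t$. It is *pure* if $t_3,\dots,t_k$ are all $Z$. For a word $\tau=k_1\cdots k_j$ we write $\tau{:}t=k_1{:}\cdots{:}k_j{:}t$. We put $\bot=98{:}Z$.

Likewise, $F(s,t)$ denotes any redex $Z\,Z\,s\,t_3\cdots t_{100}$ with $t_{50}=t$. Arguments not displayed by these notations are *hidden*.

The contractum of $F(s,t)$ has the form $2{:}\mathsf e{:}E$, with $E'$ inside a hidden argument. In $E$ the head $t$ receives 98 arguments, and the $(50-k)$-th of them is $T_k[s]$ for $2\le k<50$. Counting arguments gives two facts.

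* **(E1)** If $t=Z$, then $E$ and $E'$ have the form $\bot$.
* **(E2)** If $t=k{:}t'$, then $E$ is $F(t',T_k[s])$ applied to $k-2$ further arguments, and likewise $E'$ with $T'_k$. The further arguments are all $Z$ when $k<50$. In every case the 48th of them, if present, is $Z$. Hence replacing this redex by a term $2{:}u$ turns $E$ into $k{:}u$.

### 4.2 Disproving termination with a TDA-S

**Lemma 9.** *The combinator $Z$ has a TDA-S.*

*Proof.* Let $*$ stand for an arbitrary term and $\tau$ for an arbitrary word of letters. Let $D_i$ be the set of terms $\tau{:}\mathsf o_i{:}*$, and put $D=D_0\cup D_1$. Let $U$ consist of the terms
$$\tau{:}\bigl(F(d,d')^{+(k-2)}\bigr)\quad(d,d'\in D,\ k\text{ a letter})\qquad\text{and}\qquad\tau{:}\bigl(F(*,Z)^{+(\mathsf o_i-2)}\bigr).$$
Contracting the displayed redex takes a term of the first kind into $U$, by (E2). It takes a term of the second kind into $D$.

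Let $L$ be the set of terms with a subterm of one of the following forms, where $d\in D$, $d_i\in D_i$ and $u\in U\cup D$:

1. $F(\mathsf h{:}d,\ \mathsf m{:}*)$
2. $F(*,\ F(d,c))$
3. $F(*,\ 2{:}u)$
4. $F(d_i,\ \mathsf p_i{:}d)$
5. $F(d,\ d_i^{+f_i})$
6. $F(*,\ \mathsf n{:}\mathsf h{:}d)$

Hidden arguments are arbitrary and no two subterms are required to be equal. This description is therefore a regular tree grammar, and $L$ is recognizable and non-empty.

Since $T_{\mathsf m}[\mathsf h{:}d]=F(d,c)$, contracting form 1 produces a subterm of form 2. Contracting the inner redex of form 2 gives form 3. In form 3 with $u\in U$, a step inside $u$ preserves the form. If instead $u\in D_i$, the contractum contains $F(u,c_i)$, which has form 4. By (E2), form 4 produces form 5, form 5 produces form 4 or 6, and form 6 produces form 1.

Thus $L$ is a recurrence set, and Theorem 4 applies. ∎

### 4.3 Evaluation with shortcuts

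We show that innermost evaluation of every $Z$-term stops if sufficiently late rounds are cut short.

**Weights.** A *call* is a redex whose arguments are normal forms. It is *plain* if its first argument is $Z$. In this subsection all hidden arguments are normal, and statements hold for every choice of them. A normal form that is neither $Z$ nor a cell is *irregular*.

We define numbers $|t|$ and $\|t\|$ for normal forms and calls, starting from $|Z|=\|Z\|=0$. Let $t=Z\,v_1\cdots v_k$ with $k\ge1$, and read missing arguments as $Z$. Put
$$|t|=\|v_2\|+\|v_{50}\|+1000\,\gamma\,(1+\|v_1\|),$$
where $\gamma=0$ if $v_1=Z$, and otherwise $\gamma=1+2\cdot\mathbf 1_{v_2=Z}+\mathbf 1_{v_{50}=Z}$. The *weight* $\|t\|$ is $|t|+1$ for irregular normal forms, and $|t|$ otherwise.

Thus $\|k{:}v\|=\|v\|$ and $\|F(x,y)\|=\|x\|+\|y\|$. For normal forms $u\ne Z$ and $a$,
$$|u\,a|\le|u|+\|a\|,\qquad\text{and}\qquad|u\,a|=|u|\ \text{ unless $u$ has left depth 1 or 49.}\tag{W}$$

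**Values.** Fix $N\ge1$. For $w\in\{\mathsf a,\mathsf b\}^*$ let $\hat w$ be $w{:}\mathsf o_1{:}Z$ with pure cells. A *round on $w$* is a call $F(\mathsf h{:}\hat w,\mathsf m{:}Z)$. It is *ripe* if $w\in\mathsf a^N\{\mathsf a,\mathsf b\}^*\mathsf b^N$. A *shortcut* $\varphi$ assigns to each ripe round a normal form $2{:}\mathsf e{:}\mathsf m{:}\mathsf e{:}v$ of weight 0.

Fix any shortcut. The *value* of a term is the least partial function satisfying the following clauses. The value of $Z$ is $Z$. If $t_1,t_2$ have values $v_1,v_2$, then the value of $t_1t_2$ is

* $v_1v_2$, if this is a normal form;
* $\varphi(v_1v_2)$, if $v_1v_2$ is a ripe round;
* the value of the contractum of $v_1v_2$, if it is any other call.

A call $t$ is *good* if it has a value of left depth at least 2 and weight at most $\|t\|$. Ripe rounds are good.

We prove that all calls are good by induction on weight. **In Lemmas 10–16, $W$ is fixed and all calls of weight less than $W$ are assumed good.**

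**Lemma 10.** *Let $u\neq Z$ and $a_1,\dots,a_r$ be normal forms, with $r\ge1$. Suppose that $\|a_i\|\le\beta$ for $2\le i\le48$, and $\|a_i\|\le\varepsilon$ for all other $i$. If $S=|u|+\beta+r\varepsilon<W$, then $u\,a_1\cdots a_r$ has a value $v$ of left depth at least 2 with $|v|\le S$.*

*Proof.* Put $u_0=u$, and let $u_i$ be the value of $u_{i-1}a_i$. As long as $|u_{i-1}a_i|\le S$, this term is a normal form or a good call. Then $u_i$ exists, has left depth at least 2, and satisfies $|u_i|\le|u_{i-1}a_i|$.

By (W), an argument $a_i$ with $i\ge2$ can cause an increase only if $u_{i-1}$ has left depth 49. The following left depths are then $50,51,\dots,99$, so this happens for at most one $i$ between 2 and 48. The total increase is therefore at most $\beta+r\varepsilon$. ∎

**Lemma 11.** *Every non-plain call of weight $W$ is good.*

*Proof.* Let $g\ne Z$, $x$ and $y$ now denote the arguments of the call, and put $\theta=1+\|g\|$. Let $X=\|x\|$ if $x\ne Z$, and $X=2000\theta$ otherwise. Let $Y=\|y\|$ if $y\neq Z$, and $Y=1000\theta$ otherwise. Then
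$$W=X+Y+1000\theta .$$
We evaluate the contractum from the inside. All bounds below are less than $W$, which justifies the uses of Lemma 10, always with $\varepsilon=\|g\|$.

Each operation $t\mapsto g\,g\,t\,g\cdots g$ in the table adds at most $100\theta$ to the weight, and at most three are nested. For the entries headed by $x$, Lemma 10 applies if $x\neq Z$. If $x=Z$, their values are normal forms $Z\,g\,g\cdots$ with $\gamma\le2$, of weight at most $X+2\theta$. Hence all $T_k$ and $T'_k$ have values of weight at most $X+400\theta$.

If $y\ne Z$, Lemma 10 gives $E$ and $E'$ values of weight at most $X+Y+500\theta$. If $y=Z$, their values have $g$ as first, second and 50th argument. Then $\gamma=1$, and the weight is at most $Y+2\theta$.

Let $u$ be the value of $g\,g$. It has left depth at least 2, and $|u|\le2\|g\|$. Consider $u\,s\,t$ for normal forms $s,t$ of arbitrary weight.

* If $u$ has left depth 49, this is a normal form of weight at most $\|s\|+2\theta$.
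* Otherwise $u\,s$ has a value $u'$ of left depth at least 2 with $|u'|\le|u|$. The term $u'\,t$ is a normal form or a call of weight $|u'|$. Its value has weight at most $\|t\|+2\theta$.

The same alternative applies to every pair in the contractum. Consequently $G$ has a value, and $\langle E,\langle G,g\rangle\rangle$ has a value of weight at most $X+Y+502\theta$ in the first case and $5\theta$ in the second. A last use of Lemma 10 gives the contractum a value of left depth at least 2 and weight at most $X+Y+602\theta$. ∎

We turn to plain calls. A normal form $x$ is *safe* if every $T_k[x]$ has a value of weight at most $\|x\|$. We say that $F(x,k{:}y')$ *reads* $k$. Its *successor* is $F(y',x_k)$, where $x_k$ is the value of $T_k[x]$.

**Lemma 12.** *If $F(x,k{:}y')$ has a value, that value has the form $2{:}\mathsf e{:}k{:}\mathsf e{:}v$. Moreover, let $x$ be safe, and let $F(x,y)$ not be a ripe round. This call is good in each of the following cases.*

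* *(12-1) $y=Z$. The value is $2{:}\mathsf e{:}\bot$.*
* *(12-2) $y$ is irregular and $\|x\|+\|y\|\le W$. The value is $2{:}\mathsf e{:}v$ with $|v|<\|x\|+\|y\|$.*
* *(12-3) $y=k{:}y'$ with $k\ne2$, $y'$ is safe, and the successor is good. The value is $2{:}\mathsf e{:}k{:}v$, where $2{:}v$ is the value of the successor.*
* *(12-4) $y=k{:}y'$ with $k$ halting and $y'$ safe. The value is $2{:}\mathsf e{:}k{:}\mathsf e{:}\bot$.*
* *(12-5) $y=2{:}y'$, and both $F(y',c_0)$ and $F(y',c_1)$ are good.*

*Proof.* Every value of a plain call has the form $2{:}\mathsf e{:}v$. The first assertion follows from this and (E2), or from the definition of a shortcut.

Fact (E1) gives (12-1). For (12-2), apply Lemma 10 to $E$ and $E'$ with $\beta=\|x\|$ and $\varepsilon=0$, noting that $|y|=\|y\|-1$. Fact (E2) gives (12-3) and (12-5), because the calls in $E$ and $E'$ weigh at most $\|x\|+\|y\|$. In (12-3) the call in $E'$ is $F(y',Z)$, which is good by (12-1). Finally, (12-4) combines (12-3) and (12-1). ∎

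Only $T_{\mathsf p_0}[x]$, $T_{\mathsf p_1}[x]$ and $T_{\mathsf m}[x]$ can fail to be normal forms. They apply $x$ to $d=20$, $30$ and $53$ arguments, respectively. We write $x\oplus d$ for their values.

**Lemma 13.** *A normal form $x$ is safe in each of the following cases.*

* *(13-1) $x=Z$. Then $x\oplus d=d{:}Z$.*
* *(13-2) $x$ is irregular and $\|x\|\le W$. Then $|x\oplus d|<\|x\|$.*
* *(13-3) $x=j{:}x'$, where either $j<47$, or $j>47$ and $x'$ is safe, or $j=47$ and $F(x',c)$ is good. Then*
$$x\oplus d=\begin{cases}(j+d){:}x'&\text{if }j+d<100,\\ \text{the value of }F(x',c)&\text{if }(j,d)=(47,53),\\ (j+d-98){:}\mathsf e{:}\bot&\text{otherwise.}\end{cases}$$

*Proof.* Case (13-2) is Lemma 10 with $\beta=\varepsilon=0$. The others follow by counting arguments. The term $c$ lands in position 50 only for $(j,d)=(47,53)$. In the last line the entry is $F(x',Z)$ applied to $j+d-100$ further arguments, and (12-1) applies. ∎

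We now describe the counter test and the scanners. For $w\in\{\mathsf a,\mathsf b\}^*$ let $\delta(w)$ be the number of $\mathsf a$'s minus the number of $\mathsf b$'s. If some prefix of $w$ has negative $\delta$, let $\pi(w)$ be the shortest one, and say that $w$ has *outcome* 0. Otherwise let $\pi(w)=w$, with outcome 1. For a word $\tau$ of letters, let $\tilde\tau$ be obtained by deleting every $\mathsf e$, exchanging $\mathsf a$ and $\mathsf b$, and reversing.

**Lemma 14.** *Let $\tau$ range over words of letters.*

* *(14-1) If $w$ has outcome $i$, then $F(\hat w,c)$ is good. Its value is $2{:}\tau{:}\mathsf o_i{:}\mathsf e{:}\bot$, where deleting every $\mathsf e$ from $\tau$ leaves $\pi(w)$.*
* *(14-2) Let $v$ be safe and $z=\widehat{\tilde\tau\mathsf b}$. If $F(z,v\oplus f_i)$ is good, so is $F(\tau{:}v,c_i)$.*
* *(14-3) The call $F(\tau{:}\mathsf o_{1-i}{:}\mathsf e{:}\bot,\,c_i)$ is good.*
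* *(14-4) The call $F(\tau{:}\mathsf o_i{:}\mathsf e{:}\bot,\,c_i)$ is good if the rounds on $\mathsf a\tilde\tau\mathsf b$ are good.*

*The evaluations in (14-1) and (14-3) meet no round, so they are ordinary reductions.*

*Proof.* We follow successors and apply (12-3) backwards, using that cells beginning with a symbol below 47 are safe.

The successor of $F(\hat w,c)$ is $F(\mathsf o_0{:}Z,\hat w)$. Consider a call $F(\mathsf e^j{:}\mathsf o_0{:}Z,\hat u)$. If $u$ begins with $\mathsf a$, two steps remove that letter and increase $j$ by one. If $u$ begins with $\mathsf b$ and $j>0$, two steps remove it and decrease $j$ by one. In both cases the second step reads $\mathsf e$. If $u$ begins with $\mathsf b$ and $j=0$, the symbols read are $\mathsf b$ and $\mathsf o_0$. If $u$ is empty, $\mathsf o_1$ is read. Both $\mathsf o_0$ and $\mathsf o_1$ are halting, which proves (14-1).

For a letter $k$, two steps lead from $F(k{:}t,\mathsf p_i{:}z')$ to $F(t,\mathsf p_i{:}\tilde k{:}z')$, and the new cells are pure. Thus $F(\tau{:}v,c_i)$ leads to $F(v,\mathsf p_i{:}z)$, whose successor is $F(z,v\oplus f_i)$. This proves (14-2).

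The symbol $f_i+\mathsf o_{1-i}$ is 27 or 36 and hence halting, which gives (14-3). For (14-4), the next two successors are $F(\mathsf e{:}\bot,\mathsf n{:}\mathsf h{:}\mathsf a{:}z)$ and the round $F(\mathsf h{:}\mathsf a{:}z,\mathsf m{:}Z)$. Here $\mathsf h{:}\mathsf a{:}z$ is safe by (14-1).

In (14-1) and (14-3), the only calls besides the listed successors have the form $F(t,Z)$. None of these calls reads $\mathsf m$. ∎

**Lemma 15.** *Every round is good.*

*Proof.* By (12-3), (12-5) and Lemma 14, the rounds on $w$ are good if the rounds on $\mathsf a\,\widetilde{\pi(w)}\,\mathsf b$ are. It suffices to show that every sequence $w_{j+1}=\mathsf a\,\widetilde{\pi(w_j)}\,\mathsf b$ enters $\mathsf a^N\{\mathsf a,\mathsf b\}^*\mathsf b^N$.

Call $u$ *balanced* if $-1\le\delta(u)\le1$ and all proper prefixes of $u$ have $\delta\ge0$. Such a word satisfies $\pi(u)=u$. Moreover, $\mathsf a\tilde u\mathsf b$ is again balanced. Indeed, its $\delta$ is $-\delta(u)$, and its non-empty proper prefixes are the words $\mathsf a\tilde u_2$ with $u=u_1u_2$, for which
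$$\delta(\mathsf a\tilde u_2)=1-\delta(u)+\delta(u_1)\ge0 .$$

If $\pi(w_0)$ is not balanced, then $\delta(\pi(w_0))\geq 2$, so $\delta(w_1)<0$ and $\delta(\pi(w_1))=-1$. Hence $\pi(w_1)$ is balanced in every case. It follows that $w_{j+1}=\mathsf a\tilde w_j\mathsf b$ for $j\ge2$, and by induction $w_{2+j}\in\mathsf a^j\{\mathsf a,\mathsf b\}^*\mathsf b^j$. ∎

**Lemma 16.** *Every plain call of weight at most $W$ is good.*

*Proof.* Assign degrees to symbols as follows.

| symbol | letters, $\mathsf o_0$, $\mathsf o_1$, $98$ | $\mathsf h$ | $\mathsf m$ | $\mathsf n$ | $2$ | all others |
|---|---|---|---|---|---|---|
| degree | 0 | 1 | 2 | 3 | 6 | 5 |

Put $\deg(k{:}v)=\deg k+\deg v$. Give $Z$ and irregular normal forms degree 0, and put $\deg F(x,y)=\deg x+\deg y$.

We use induction on the degree $D$. By the induction hypothesis and Lemma 13, every normal form of weight at most $W$ and degree at most $D$ is safe. This follows by structural induction, since $\deg F(x',c)<\deg(\mathsf h{:}x')$.

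By Lemma 12, we need only consider a call $F(x,k{:}y')$ of degree $D$ that is not a ripe round and reads an active symbol $k$. Both $x$ and $y'$ are safe.

*Case 1: $k$ is $2$, $\mathsf n$ or $f_i+\mathsf o_i$.* The successor has smaller degree, and so has $F(y',c_1)$ when $k=2$. Apply (12-3) or (12-5).

*Case 2: $k=\mathsf m$ and $x$ does not begin with $\mathsf h$, or $k=\mathsf p_i$ and $x$ begins with neither a letter nor $\mathsf o_i$.* We check that the successor $F(y',x\oplus d)$ is good.

* If $x$ is irregular, then by (13-2) the successor has weight less than $W$ or falls under (12-2).
* If $x=Z$ or $x$ begins with a symbol of degree 0, then $x\oplus d$ begins with one of 20, 27, 30, 36, 53, 56–60 and has a safe tail. So (12-4) applies.
* Let $x=j{:}x'$ with $\deg j>0$ and $j+d<100$. For $k=\mathsf m$, the symbol $j+53$ is halting. For $k=\mathsf p_i$, the degree drops, since $\deg(j+d)\le5=\deg k$.
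* Let $x=j{:}x'$ with $\deg j>0$ and $j+d\ge100$. Then $j>47$, so $\deg j=5$. The degree drops, since $\deg(x\oplus d)\le6<5+\deg k$.

*Case 3: $k=\mathsf m$ and $x=\mathsf h{:}u$.* Here $D\ge3+\deg u$. Follow the successors of $F(u,c)$ as long as they read letters. Each step decreases the number of cells along the tails of the two arguments, if $\mathsf a$ is counted three times. We therefore reach a call $F(x^*,y^*)$ that reads no letter. The term $y^*$ is either $\mathsf o_0{:}Z$ or $u$ with its leading letters removed.

All these calls have weight $\|u\|$ and degree $\deg u<D$, so they are good. By Lemma 12 the value of $F(u,c)$ is $2{:}\tau{:}v$, where $\tau$ is a word of letters and one of the following holds:

* (a) $|v|<W$;
* (b) $v=\bot$;
* (c) $v=j{:}\mathsf e{:}v'$, with $j$ active and not a letter;
* (d) $v=j{:}\mathsf e{:}\bot$, with $j$ halting and $\deg j\le\deg u$.

By (12-3) and (12-5), it suffices to show that $F(\tau{:}v,c_i)$ is good for both $i$. This is known if $\|v\|<W$, so in (a) we may assume that $v$ is irregular of weight $W$. Then $v$ is safe in all four cases. By (14-2) it remains to treat $F(z,v\oplus f_i)$, where $z$ is safe and has weight and degree 0.

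In (a), this call has weight less than $W$ or falls under (12-2). In (b), it reads the halting symbol $f_i$. In (c), the symbol $j+f_i$ is 22, lies in 28–32, or lies in 38–67, so it is halting. In (d) with $j\in\{\mathsf h,98,\mathsf o_{1-i}\}$, the call again reads a halting symbol. In all these halting cases the tail begins with $\mathsf e$, so (12-4) applies.

In (d) with $j=\mathsf o_i$, use (14-4) and Lemma 15 instead. For the remaining $j$ in (d) we have $\deg j=5$, and hence $D\ge8$. The call $F(z,v\oplus f_i)$ has weight 0 and degree at most 6, so it is good.

*Case 4: $k$ is a letter, or $k$ is $f_i$ plus a letter, or $k=\mathsf p_i$ and $x$ begins with a letter or $\mathsf o_i$.* The successor has the same weight and degree. A sequence of successors cannot remain in this case forever. Letters are read only finitely many times in a row, as in Case 3. After that, the symbols read alternate between $\mathsf p_i$ and $f_i$ plus a letter, and every two steps remove a cell from the same argument.

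We thus reach a call outside Case 4, which has already been shown to be good. Apply (12-3) backwards. ∎

Lemmas 11 and 16 complete the induction on $W$. All calls are good, so by structural induction **every $Z$-term has a value, for every $N$ and every shortcut.**

### 4.4 Non-existence of a TDA

*Proof of Theorem 8.* A TDA-S exists by Lemma 9. Let $L$ be a non-empty recognizable set closed under reduction, and let $\sim$ be a congruence of finite index for which $L$ is a union of classes. Let $\rightarrowtail$ be the reflexive and transitive closure of ${\to}\cup{\sim}$. This relation is compatible with contexts, and $L$ is closed under it.

Forming a pure cell $\mathsf a{:}t$ or $\mathsf b{:}t$ induces a map on the finitely many classes. Choose $N\ge1$ such that the $N$-th powers of both maps are idempotent. We construct a shortcut $\varphi$ with $t\rightarrowtail\varphi(t)$ for every ripe round $t$.

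Let $t$ be a ripe round on $w$, and let $M$ be a multiple of $N$ exceeding the length of $w$. Then
$$\hat w\sim\widehat{\mathsf a^Mw}\qquad\text{and}\qquad\hat w\sim\widehat{w\mathsf b^M}.$$
The word $\mathsf a^Mw$ has outcome 1, and $w\mathsf b^M$ has outcome 0.

Contracting $t$ gives
$$2{:}\mathsf e{:}\bigl(F(Z,F(\hat w,c))^{+9}\bigr).$$
The only other redex is a hidden $F(Z,Z)$, which normalizes. Now contract the outer displayed redex *before* the inner one. This creates two copies of $F(\hat w,c)$, as the heads of $E$ and $E'$. Replace $\hat w$ by $\widehat{\mathsf a^Mw}$ in the first copy and by $\widehat{w\mathsf b^M}$ in the second.

By (14-1), these instances of $E$ and $E'$ reduce to
$$F(\tau{:}\mathsf o_1{:}\mathsf e{:}\bot,\ c_0)\qquad\text{and}\qquad F(\tau'{:}\mathsf o_0{:}\mathsf e{:}\bot,\ c_1).$$
By (14-3), both reduce to normal forms of weight 0. The whole term is then a normal form $2{:}\mathsf e{:}\mathsf m{:}\mathsf e{:}v$ of weight 0, which we take as $\varphi(t)$.

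For this shortcut, induction on the definition of values shows that every term is related by $\rightarrowtail$ to its value. Every term has a value by Section 4.3, so $L$ contains a normal form. In particular, $L$ is not the language of a TDA. ∎

### 4.5 Applying the separation to the SAT encoding

The encoding in [10] enforces (2-3) through the following sufficient condition.

> (†) For every rule $l\to r$, every state $q$ and every assignment $\alpha$ of non-final states to the variables of $l$, if $l\alpha\rightsquigarrow^*q$ then $r\alpha\rightsquigarrow^*q$ or $r\alpha\rightsquigarrow^*q_F$.

This condition does not restrict arguments to normal forms, and it gives up the additional strength of Definition 2.

**Lemma 17.** *Let $R$ be a non-erasing orthogonal TRS. If an automaton $A$ with state set $Q$ and single final state $q_F$ satisfies (2-1), (2-2) and (†), then $R$ has a TDA with at most $|Q|+1$ states.*

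*Proof.* Let $Q_r$ be the set of states reached by no normal form, so that $q_F\in Q_r$. Let $M$ be the set of terms having a subterm that reaches a state in $Q_r$. It is non-empty and contains no normal form.

If an instance $p\sigma$ of a pattern reaches $q\in Q_r$, then some $\sigma(x)$ is in $M$. Otherwise each $\sigma(x)$ could be replaced by a normal form reaching the same state of the run. By orthogonality this would produce a normal form reaching $q$.

Consider a step $t=C[l\sigma]\to u=C[r\sigma]$. If some $\sigma(x)$ is in $M$, then $u\in M$, because $R$ is non-erasing. Suppose that none is. By (†), $t\in\mathcal L(A,q)$ implies $u\in\mathcal L(A,q)\cup M$. Also $t\in M$ implies $u\in M$. Indeed, by the previous paragraph a subterm witnessing $t\in M$ is either disjoint from the redex or contains it, and in the latter case the implication just proved applies to that subterm. Hence $M$ and all sets $\mathcal L(A,q)\cup M$ are closed under reduction.

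Build an automaton with states $(Q\setminus Q_r)\cup\{q_F,q_*\}$ and final state $q_F$. Keep the transitions within $Q\setminus Q_r$, and let every $f(q_1,\dots,q_n)$ lead to $q_*$. In addition, let it lead to all states if it contains $q_F$ or leads to $Q_r$ in $A$. By induction on terms, the languages of $q\in Q\setminus Q_r$, of $q_F$ and of $q_*$ are $\mathcal L(A,q)\cup M$, $M$ and the set of all terms, respectively. This automaton is a TDA. ∎

By Theorem 8 and Lemma 17, the encoding has no solution for $Z$ with any number of states, although $Z$ has a TDA-S.

## 5 Concluding remark

For finite orthogonal systems, a TDA-S can replace every recognizable recurrence set, whichever redexes that set relies on. TDAs are strictly weaker, already for a single non-erasing combinator. The completeness is relative to recognizable recurrence sets, and we do not claim that every non-terminating combinator has one.

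The arity 100 was chosen to keep the argument positions apart, and we have not tried to minimize it. We do not know the least arity at which the two kinds of automata differ, or whether the exponential bound in Theorem 4 is necessary.

## References

1. Church, A.: *The Calculi of Lambda-Conversion*. Princeton University Press (1941)
2. Dauchet, M.: Simulation of Turing machines by a regular rewrite rule. Theor. Comput. Sci. 103 (1992)
3. Endrullis, J., Zantema, H.: Proving non-termination by finite automata. RTA 2015. Extended version, whose numbering we use: arXiv:1505.00478
4. Felgenhauer, B., Thiemann, R.: Reachability, confluence, and termination analysis with state-compatible automata. Inf. Comput. 253, 467–483 (2017)
5. Genet, T.: Completeness of tree automata completion. FSCD 2018, LIPIcs 108, 16:1–16:20
6. Genet, T., Salmon, Y.: Reachability analysis of innermost rewriting. Log. Methods Comput. Sci. 13(1:12) (2017)
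7. Girard, J.-Y., Lafont, Y., Taylor, P.: *Proofs and Types*. Cambridge University Press (1989)
8. Gupta, A., Henzinger, T.A., Majumdar, R., Rybalchenko, A., Xu, R.-G.: Proving non-termination. POPL 2008
9. Hennessy, M.: The semantics of call-by-value and call-by-name in a nondeterministic environment. SIAM J. Comput. 9 (1980)
10. Nakano, K., Iwami, M.: Disproving termination of non-erasing sole combinatory calculus with tree automata. CIAA 2024. Full version: arXiv:2406.14305
11. O'Donnell, M.J.: *Computing in Systems Described by Equations*. LNCS 58, Springer (1977)
12. Waldmann, J.: The combinator S. Inf. Comput. 159 (2000)
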